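# The Download Cost of Individual Confidential Computing over Non-Uniform Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user stores $X\in\mathbb F_q^n$ with one untrusted provider, keeps a short key, and later retrieves $f(X)$ for a polynomial $f$ of degree at most $d$. We require that any $r$ data symbols leak at most $\epsilon$, for every distribution of min-entropy at least $n-\Delta$. The known code-based scheme achieves this with a key of about $m_*=\Delta+r+\log_q(1/\epsilon)$ symbols and a download of about $m_*^d/d!$ symbols. We ask how much of this download is necessary. Let $d\ge2$ be fixed, $\Delta\ge1$, $\epsilon$ below a small constant, and $m_*\to\infty$. Among all schemes with a key of size $(1+o(1))m_*$, including nonlinear and interactive ones, the minimum download is $(1+o(1))\,m_*^{d-1}/(d-1)!$ whenever this quantity is $o(n)$. The converse holds even if the user only needs a constant advantage over guessing $f(X)$. To save one degree, the user evaluates $f$ once, at a point independent of the data. If the user's messages and decoder do not depend on $f$, then $m_*^d/d!$ is asymptotically optimal for every key size.

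## I. Introduction

Coded computing usually protects data against a bounded number of colluding workers [5]. This is of no use when one provider controls all the workers. Perfect subset privacy [2] instead hides every $r$ symbols of the data from the whole provider. Deng, Ramkumar and Raviv [3] showed how to compute polynomials on uniform data under this guarantee. The user masks the data with a codeword of an $m$-dimensional linear code. The desired value is then a degree-$d$ polynomial in the key, and the user downloads that polynomial.

Tarnopolsky, Deng, Ramkumar, Raviv and Cohen [1] carried this scheme over to data of unknown, non-uniform distribution, under the name *Individual Confidential Computing* (ICC). Using smoothing by random linear codes [4], they lengthen the key by the entropy deficiency $\Delta$ of the data. The effect on the key is additive, but the download is a Reed–Muller dimension and grows like $\Delta^d$. For quadratic polynomials it exceeds the length of the data once $\Delta\gg\sqrt n$.

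In this paper we ask whether non-uniformity must be paid for in the download, and with which exponent. A nonlinear encoding, a data-dependent key or a dialogue with the provider might conceivably confine the cost to the key. For uniform data and $r=1$, after all, a repetition code gives one key symbol and at most $d+1$ downloaded symbols.

We show that the exponent is $d-1$ for keys of asymptotically minimal size, and for longer keys in two broad classes of schemes. The table lists the optimal download up to a factor $1+o(1)$. It assumes fixed $d\ge2$, $\Delta\ge1$, small leakage $\epsilon$, and $n\ge m_*=\Delta+r+\log_q(1/\epsilon)\to\infty$.

| Schemes (Section II) | Condition on the key size $m$ | Optimal download |
|---|---|---|
| All | $m=(1+o(1))m_*$ and $m_*^{d-1}=o(n)$ | $m_*^{d-1}/(d-1)!$ |
| One-way, any encoding | $m\,m_*^{d-2}=o(n)$ | $m_*^{d-1}/(d-1)!$ |
| Interactive, regular encoding | $m\,m_*^{d-2}=o(n)$ | $m_*^{d-1}/(d-1)!$ |
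| Oblivious (user ignores $f$) | none | $m_*^{d}/d!$ |

The improved scheme is a short modification of [1], [3]. It removes a term that depends only on the mask, an idea familiar from Beaver's multiplication protocol [11]. The main contribution is the converse. The last row of the table resembles the lower bound for single-server private information retrieval [10], because the reply must teach the user a great deal about $f$. That reasoning fails for a user who already knows $f$, and Lemma 3 replaces it.

To our knowledge, no converse on the ICC download has been published. Work on entropic security [6], [7] relates the key size to the deficiency, but does not treat computation. The download bounds of [8] concern several servers with restricted collusion. The single-server converse of [9] concerns the leakage of low-rank masks for matrix multiplication. Two of our lemmas adapt known techniques. Lemma 1 uses a random source, as do lower bounds for extractors [12]. Lemma 2 builds on the moment method of Ben-Eliezer, Hod and Lovett [13] and the hashing reduction of Alrabiah et al. [14], in a form that retains the leading constant.

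Section II gives the model and Section III the privacy metric. Section IV collects known tools. Section V states and proves the main results, with two lemmas deferred to the appendices.

## II. Computation System Model

We use the two phases of [1], with more freedom in each. Let $\mathcal P_d$ be the space of polynomials of total degree at most $d$ in $n$ variables over $\mathbb F_q$. All alphabets are finite. The user and the provider's admin share a public seed $G$, independent of the data $X$. The scheme does not depend on the distribution of $X$.

In the *storage phase*, the user applies a randomized map to $(X,G)$ and obtains an encoding $\tilde X$ and a key $K\in\mathbb F_q^m$. The admin receives $\tilde X$, and the user keeps only $K$. The key may depend on the data, and $\tilde X$ may have any length. Storage is lossless: $X=x(\tilde X,K)$ for a function $x(\cdot,\cdot)$ that may depend on $G$.

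In the *computation phase*, both parties are given $f\in\mathcal P_d$. In each of $D$ rounds, the user sends an arbitrary message and the admin returns one symbol of $\mathbb F_q$. Both may use private randomness. We call $D$ the *download cost* and denote the transcript by $\Pi$. The user outputs an estimate $\hat f$, which is a function of $(G,K,f,\Pi)$.

A scheme has *advantage* $\delta$ if $\Pr[\hat f=f(X)]\ge 1/q+\delta$ for uniform $X$ and every $f\in\mathcal P_d$. Error-free schemes have advantage at least $1/2$. We single out three classes of schemes.

- *One-way:* the user sends no messages in the computation phase.
- *Regular:* $K$ is uniform and independent of $(X,G)$, the encoding $\tilde X\in\mathbb F_q^n$ is a function of $(X,K,G)$, and distinct keys give distinct encodings of the same data.
- *Oblivious:* the rules that produce the user's messages and estimate do not depend on $f$.

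The scheme of [1] belongs to all three classes.

Fix $G$ and $f$. Given $\tilde X=y$ and $K=k$, the probability of a transcript $\pi$ factors as $\alpha_\pi(k)\beta_\pi(y)$. Here $\alpha_\pi(k)\in[0,1]$ is the product of the user's transition probabilities along $\pi$, and $\beta_\pi(y)\in[0,1]$ is that of the admin. The admin has $q^D$ possible symbol sequences, so for all $k$ and $y$,

$$\sum_\pi\alpha_\pi(k)=q^D,\qquad \sum_\pi\alpha_\pi(k)\beta_\pi(y)=1. \tag{1}$$

## III. Privacy and Security Metrics

Rényi entropies $H_p$ are in base $q$, so that $H_\infty(X)=-\log_q\max_xP(x)$. Mutual information is in nats.

**Definition 1.** A scheme is *$(\Delta,r,\epsilon)$-ICC* if
$$I(X_{\mathcal R};G,\tilde X,\Pi)\le\epsilon$$
for every $f\in\mathcal P_d$, every $\mathcal R\in\binom{[n]}r$, and every $X$ with $H_\infty(X)\ge n-\Delta$.

This is the requirement of [1], averaged over the seed and extended to the transcript. Throughout, $\Delta\ge1$, $r\ge1$, $0<\epsilon\le1$, and
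$$m_*\triangleq\Delta+r+\log_q(1/\epsilon)\le n.$$

**Remark 1.** Ref. [1] constrains $H_p(X)$ for a finite $p\ge2$. This admits more sources, so our converses apply unchanged. Section IV-A shows that a key of size $\lceil\Delta+r+2\log_q(1/\epsilon)\rceil$ protects all of them. The asymptotic results therefore hold for every $p\ge2$ when $\log_q(1/\epsilon)=o(\Delta+r)$.

## IV. Preliminaries

### A. Smoothing

We need only the standard second-moment form of smoothing (cf. [4], [7]). Let $\tilde X=X+KG$, where $K$ is uniform and $G\in\mathbb F_q^{m\times n}$ is random. Suppose that $\Pr[Gv^\top=0]\le Bq^{-m}$ for every $v\ne0$. A uniformly random matrix of rank $m$ satisfies this with $B=1$.

Let $X$ have distribution $P$, with Fourier transform $\hat P$. Parseval's identity gives
$$\mathbb E_G\Big[q^n\sum_y\Pr[\tilde X=y\mid G]^2\Big]=\mathbb E_G\sum_{v:\,Gv^\top=0}|\hat P(v)|^2\le1+Bq^{n-m}\sum_xP(x)^2 .$$
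Given $G$, the divergence of $\tilde X$ from uniform is at most the logarithm of the quantity in brackets. Applying this conditionally on each event $X_{\mathcal R}=z$, and using Jensen's inequality,

$$I(X_{\mathcal R};G,\tilde X)\le\sum_zP(z)\ln\Big(1+Bq^{n-m}\sum_xP(x|z)^2\Big). \tag{2}$$

If $H_\infty(X)\ge n-\Delta$, then $P(z)\sum_xP(x|z)^2\le q^{\Delta-n}$. Since $\ln(1+w)\le w$,

$$I(X_{\mathcal R};G,\tilde X)\le Bq^{\Delta+r-m}. \tag{3}$$

If only $H_2(X)\ge n-\Delta$, then $\ln(1+w)\le\sqrt w$ and the Cauchy–Schwarz inequality bound (2) by $(Bq^{\Delta+r-m})^{1/2}$.

### B. Code-Based Polynomial Computation

Let $\lambda(e,m)$ be the dimension of the Reed–Muller code $RM_q(e,m)$, with $\lambda(e,0)=1$. Then $\binom me\le\lambda(e,m)\le\binom{m+e}e$. Hence $\lambda(e,m)=(1+o(1))m^e/e!$ for fixed $e$, uniformly in $q$.

An *$S$-information super-set* [3] is a multiset of evaluation points that still contains an information set after any $S$ points are removed. Its minimum size for $RM_q(e,m)$ is denoted $L(q,e,m,S)$.

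In [1], [3], the workers evaluate $T\mapsto f(\tilde X-TG)$ on such a multiset. The user downloads this polynomial and substitutes $T=K$. This gives $D=\lambda(d,m)$ and tolerates $S$ stragglers with $N=L(q,d,m,S)$ workers.

We use one external result. Its binary case appears in [16] and [13].

**Fact 1** ([15, Cor. 1.4])**.** If a set of points in a finite-dimensional space over $\mathbb F_q$ has at least $q^j$ elements, then the restrictions to it of the polynomials of degree at most $e$ form a space of dimension at least $\lambda(e,j)$.

## V. Main Results

**Theorem 1 (Achievability).** Let $d\ge1$ and $m=\lceil m_*\rceil$. There is an error-free, one-way, regular $(\Delta,r,\epsilon)$-ICC scheme with key size $m$ and download
$$D=\lambda(d-1,m).$$
It tolerates $S$ stragglers with $N=L(q,d-1,m,S)$ workers.

In the next three statements, $d$ and $\delta>0$ are fixed. We consider a sequence of $(\Delta,r,\epsilon)$-ICC schemes with advantage $\delta$, where $\epsilon\le2^{-12}\delta$ and $m_*\to\infty$. All other parameters, including $q$, may vary. The proof shows along the way that $m\ge m_*-O(1)$.

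**Theorem 2 (Converse).** Let $d\ge2$ and $m\le n/96$. Suppose that $m\le(1+o(1))m_*$, or that the schemes are one-way, or that they are regular. Then
$$D=\Omega\Big(\min\Big\{m_*^{d-1},\ \frac{n\,m_*}{m}\Big\}\Big).$$
If in addition $m\,m_*^{d-2}=o(n)$, then
$$D\ge(1-o(1))\frac{m_*^{d-1}}{(d-1)!}.$$

**Theorem 3 (Oblivious converse).** Let $d\ge1$. Oblivious schemes with any key size satisfy $D\ge(1-o(1))\,m_*^d/d!$.

By (3), the scheme of [1] with $m=\lceil m_*\rceil$ meets the bound of Theorem 3. Theorems 1 and 2, together with the option of downloading all of $\tilde X$, give the following.

**Corollary 1.** Let $d\ge2$ and $m_*\le n/100$. Among all schemes with key size $(1+o(1))m_*$, the minimum download is $\Theta(\min\{m_*^{d-1},n\})$. If $m_*^{d-1}=o(n)$, it is $(1+o(1))\,m_*^{d-1}/(d-1)!$.

**Example 1.** Take $q=2$, $n=2^{18}$, $r=\Delta=2$ and $\epsilon=n^{-2}$, so that $m=40$. With the same key, Theorem 1 reduces the download from $821$ to $41$ bits for $d=2$, and from $10701$ to $821$ bits for $d=3$.

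For an asymptotic example, take $\Delta=n^{2/3}$, $r=1$, $\epsilon=n^{-2}$, and a key of asymptotically minimal size. The optimal download for quadratics is $(1+o(1))n^{2/3}$, whereas the scheme of [1] downloads about $n^{4/3}/2$ symbols. For cubics, every scheme with such a key downloads $\Omega(n)$ symbols.

**Remark 2 (Scope).** The converses are worst-case over sources and polynomials, and particular ones can be cheaper. Theorem 2 leaves open schemes that are at once interactive, non-regular, and have a key longer than $(1+o(1))m_*$. When $m\gg m_*$ and $m\,m_*^{d-2}\gg n$, our upper and lower bounds differ in order.

### A. Achievability Proof of Theorem 1

Let $G$ be a uniformly random $m\times n$ matrix of rank $m$, and let $\tilde X=X+KG$. Define
$$g(T)=f(\tilde X-TG)-f(-TG),\qquad T\in\mathbb F_q^m .$$
The two terms have the same homogeneous part of degree $d$ in $T$, so $\deg g\le d-1$.

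The workers evaluate $g$ on an $S$-information super-set for $RM_q(d-1,m)$. The admin interpolates $g$ and sends its values on a fixed information set. The user outputs
$$g(K)+f(-KG)=f(X).$$
The reply is a function of $(G,\tilde X,f)$, so by (3) the leakage is at most $q^{\Delta+r-m}\le\epsilon$. ∎

**Remark 3.** Each worker evaluates $f$ twice, and the user evaluates it once. The scheme therefore suits a user who is limited in storage and bandwidth but can afford one evaluation.

The user also needs $G$, which can be described by a short seed as in [17]. Let $m'=m+\lceil\log_qn\rceil$ and draw $\xi,\xi'$ uniformly from $\mathbb F_{q^{m'}}$. Let column $i$ of $G$ consist of the first $m$ coordinates of $\xi'\xi^{i-1}$ over $\mathbb F_q$. For $v\ne0$, the polynomial $\sum_iv_i\xi^{i-1}$ has fewer than $n$ roots, so $B=2$. One extra key symbol then suffices in (3), although this variant need not be regular.

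### B. Setup for the Converse Proofs

The first lemma says that privacy against all high-entropy sources forces the admin's posterior to be spread out, even when the data is uniform. It is proved in Appendix A.

**Lemma 1.** Fix $\mathcal R\in\binom{[n]}r$. Suppose that a channel $X\to V$ satisfies $I(X_{\mathcal R};V)\le\epsilon$ whenever $H_\infty(X)\ge n-\Delta$. Then, for uniform $X$ and every real $\ell$,
$$\Pr\big[P(X|V)>q^{-\ell}\big]\le260\,\epsilon+1536\,q^{\ell-m_*}.$$

Call a nonnegative measure $\nu$ on $\mathbb F_q^n$ *$\ell$-spread* if its total mass is at most $1$ and every point has mass at most $q^{-\ell}$. Call a tuple $(x_1,\dots,x_s)$ of points *$e$-separable* if some polynomial of degree at most $e$ equals $1$ at one entry and $0$ at all other entries. Otherwise call it *$e$-degenerate*.

For integers $e,t\ge1$ and $1\le c<\ell$, put
$$s=8t,\qquad \Lambda_e=\min\Big\{ct,\ \sum_{j=0}^{\ell-c-1}\min\{t,\lambda(e-1,j)\}\Big\}.$$
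The second lemma is proved in Appendix B.

**Lemma 2.** If $\nu$ is $\ell$-spread, then the $e$-degenerate tuples have $\nu^{\otimes s}$-measure at most $4\ell\,q^{3s-\Lambda_e}$.

From now on $X$ is uniform, $Y=\tilde X$, and
$$\eta=\delta/6,\qquad \ell=\lfloor m_*-\log_q(2^{14}/\delta)\rfloor .$$
For each $f$, Lemma 1 applies to both $V=(G,Y,\Pi)$ and $V=(G,Y)$. In both cases,

$$\Pr\big[P(X|V)>q^{-\ell}\big]\le\eta. \tag{4}$$

Let $\mathcal H$ be a set of at most $h$ keys that is determined by $(G,Y,\Pi)$. If $K\in\mathcal H$, then $X$ is one of at most $h$ points determined by $(G,Y,\Pi)$. Hence

$$\Pr[K\in\mathcal H]\le\eta+hq^{-\ell}. \tag{5}$$

Taking $\mathcal H=\mathbb F_q^m$ gives $q^{m-\ell}>1/2$, so $m\ge\ell$.

Let $F$ be uniform in $\mathcal P_d$, and let $\psi$ be an independent, uniformly random nontrivial additive character of $\mathbb F_q$. Then $\mathbb E\,\psi(b)$ equals $1$ for $b=0$ and $-1/(q-1)$ otherwise. Running the scheme on $F$ therefore gives $\mathbb E\,\psi(F(X)-\hat f)\ge\delta$. For any event $\mathcal B$ of probability at most $\delta/2$, it follows that

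$$\big|\mathbb E\big[\psi(F(X)-\hat f)\,\mathbf 1_{\mathcal B^c}\big]\big|\ge\delta/2. \tag{6}$$

### C. Converse Proof of Theorem 2

Fix $\psi$ and a value of the seed, and let $P$ denote probabilities given that value. Define
$$u(y,k)=P(k|y)\,\mathbf 1\big\{P(X=x(y,k)\mid Y=y)\le q^{-\ell}\big\}.$$
This weight does not depend on the polynomial. Call $a:\mathbb F_q^m\to\mathbb C$ *admissible* if $|a|\le q^m$ and, for every $y$, the measure
$$\nu_y(x)=\sum_{k:\,x(y,k)=x}u(y,k)\,|a(k)|$$
is $\ell$-spread. Every $a$ with $|a|\le1$ is admissible. Put
$$Z_{f,a}(y)=\sum_ku(y,k)\,a(k)\,\psi\big(f(x(y,k))\big).$$

The function $a$ will represent the user's behavior along one transcript. The next lemma shows that one transcript can serve only a tiny fraction of the encodings $y$, even though $a$ is chosen after $f$.

**Lemma 3.** If $d\ge2$ and $96\,tm\le n$, then
$$\mathbb E_F\ \sup_{a\text{ admissible}}\ \mathbb E_Y|Z_{F,a}(Y)|^s\le5\ell\,q^{3s-\Lambda_{d-1}}.$$

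*Proof.* Let $\sigma_i=1$ for $i\le s/2$ and $\sigma_i=-1$ otherwise. For a tuple of keys $\mathbf k=(k_1,\dots,k_s)$, define a linear functional on $\mathcal P_d$ by
$$\tau_{y,\mathbf k}(f)=\sum_i\sigma_if(x(y,k_i)).$$
Expanding the power gives
$$\mathbb E_Y|Z_{f,a}(Y)|^s=\sum_{\mathbf k}\ \prod_{i\le s/2}a(k_i)\prod_{i>s/2}\overline{a(k_i)}\ \sum_yP(y)\Big(\prod_iu(y,k_i)\Big)\psi(\tau_{y,\mathbf k}(f)).$$
Split the pairs $(y,\mathbf k)$ according to whether the tuple $(x(y,k_i))_{i\le s}$ is $(d-1)$-degenerate or $(d-1)$-separable. By Lemma 2 applied to each $\nu_y$, the degenerate pairs contribute at most $4\ell q^{3s-\Lambda_{d-1}}$ in absolute value.

The separable pairs contribute at most $q^{ms}\sum_{\mathbf k}|B_{\mathbf k}(f)|$, where
$$B_{\mathbf k}(f)=\sum_y\omega_{\mathbf k}(y)\,\psi(\tau_{y,\mathbf k}(f)),\qquad\omega_{\mathbf k}(y)=P(y)\,\mathbf 1\{(y,\mathbf k)\text{ separable}\}\prod_iu(y,k_i).$$
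This bound no longer involves $a$. A nonzero linear functional of $F$ is uniform on $\mathbb F_q$, so
$$\mathbb E_F|B_{\mathbf k}(F)|^2=\sum_{y,y'}\omega_{\mathbf k}(y)\,\omega_{\mathbf k}(y')\,\mathbf 1\{\tau_{y,\mathbf k}=\tau_{y',\mathbf k}\}.$$

Fix $y$, and let $W_y$ be the linear span of $x(y,k_1),\dots,x(y,k_s)$. Suppose that $\omega_{\mathbf k}(y')>0$ and $\tau_{y',\mathbf k}=\tau_{y,\mathbf k}$. Some polynomial $h$ of degree at most $d-1$ equals $1$ at one entry $x(y',k_i)$ and vanishes at the others. Apply both functionals to the products of $h$ with the $n$ coordinate functions. These products lie in $\mathcal P_d$, so
$$\sigma_i\,x(y',k_i)=\sum_j\sigma_j\,h(x(y,k_j))\,x(y,k_j)\in W_y .$$
Since $\omega_{\mathbf k}(y')\le P(y')P(k_i|y')$, the total weight of all such $y'$ is at most
$$\sum_{i=1}^sP(K=k_i,\ X\in W_y)\le s\,q^{s-n}.$$

As $\sum_y\omega_{\mathbf k}(y)\le1$, we obtain $\mathbb E_F|B_{\mathbf k}(F)|\le(sq^{s-n})^{1/2}\le q^{s-n/2}$. There are $q^{ms}$ tuples $\mathbf k$, so the mean contribution of the separable pairs is at most
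$$q^{2ms+s-n/2}\le q^{-n/4}\le q^{-\Lambda_{d-1}}.$$
Here we used $3ms=24mt\le n/4$ and $\Lambda_{d-1}\le ct\le mt$. ∎

We now pass from one transcript to the whole protocol. For fixed $G$ and $f$, let $\bar\alpha_\pi=q^{-m}\sum_k\alpha_\pi(k)$, and ignore transcripts with $\bar\alpha_\pi=0$. The set
$$\mathcal H_\pi=\{k:\alpha_\pi(k)>q^{m-\ell}\bar\alpha_\pi/\eta\}$$
has at most $\eta q^\ell$ elements. Let $\mathcal B$ be the event that $u(Y,K)=0$ or $K\in\mathcal H_\Pi$. By (4) and (5), $\Pr[\mathcal B]\le3\eta=\delta/2$.

Set $\kappa=0$ if the scheme is one-way or regular, and $\kappa=m-\ell$ otherwise. Let $J=q^\kappa/\eta$. Write $\hat f_\pi(k)$ for the user's estimate, and define
$$a_\pi(k)=\frac{\alpha_\pi(k)}{J\bar\alpha_\pi}\,\mathbf 1\{k\notin\mathcal H_\pi\}\,\psi(-\hat f_\pi(k)).$$
This function is admissible in each case.

- If $\kappa=m-\ell$, then $|a_\pi|\le1$ by the definition of $\mathcal H_\pi$.
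- If the scheme is one-way, then $\alpha_\pi\equiv1$, so again $|a_\pi|\le1$.
- If the scheme is regular, each key acts as a bijection of $\mathbb F_q^n$. Thus $P(k|y)=q^{-m}$, and $k\mapsto x(y,k)$ is injective. Admissibility follows from $|a_\pi|\le q^{m-\ell}$ and $q^{-m}\sum_k|a_\pi(k)|\le1$.

Write the expectation in (6) as a sum over transcripts and keys. This gives
$$\frac\delta2\le J\ \mathbb E_{G,\psi,F,Y}\sum_\pi\bar\alpha_\pi\beta_\pi(Y)\,|Z_{F,a_\pi}(Y)| .$$
By (1), the weights $\bar\alpha_\pi\beta_\pi(y)$ sum to $1$ over $\pi$, and $\sum_\pi\bar\alpha_\pi=q^D$. Jensen's inequality, the bound $\beta_\pi\le1$ and Lemma 3 now yield
$$\Big(\frac{\delta}{2J}\Big)^s\le\mathbb E_{G,\psi,F}\sum_\pi\bar\alpha_\pi\,\mathbb E_Y|Z_{F,a_\pi}(Y)|^s\le q^D\cdot5\ell\,q^{3s-\Lambda_{d-1}}.$$
Therefore, whenever $96tm\le n$,

$$D\ge\Lambda_{d-1}-8t\Big(3+\kappa+\log_q\frac{12}{\delta^2}\Big)-\log_q(5\ell). \tag{7}$$

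It remains to choose $c$ and $t$. Under the hypotheses of the theorem, $\ell=m_*-O(1)$ and $\kappa=o(\ell)$. The terms subtracted in (7) are thus $o(\ell t)$.

For the first claim, take $c=\lceil\ell/2\rceil$ and $t=\min\{\ell^{d-2},\lfloor n/(96m)\rfloor\}\ge1$. For $j\ge\ell/4$ we have $\lambda(d-2,j)=\Omega(\ell^{d-2})$. Hence $\Lambda_{d-1}=\Omega(\ell t)$, and $D=\Omega(\ell t)$ as claimed.

For the second claim, let $e=d-1$ and fix $0<\zeta<1/2$. Take $c=\lceil\zeta\ell\rceil$ and $t=\lceil\ell^{e-1}/\zeta\rceil$. Then $ct\ge\ell^e$, and $\min\{t,\lambda(e-1,j)\}\ge\binom j{e-1}$ for $j\le\ell$. Consequently,

$$\Lambda_e\ge\sum_{j=0}^{\ell-c-1}\binom j{e-1}=\binom{\ell-c}{e}=\big((1-\zeta)^e-o(1)\big)\frac{\ell^e}{e!}. \tag{8}$$

The condition $96tm\le n$ eventually holds because $m\,m_*^{d-2}=o(n)$. The subtracted terms in (7) are $o(\ell^e)$. Letting $\zeta\to0$ completes the proof. ∎

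### D. Converse Proof of Theorem 3

In an oblivious scheme, $\alpha_\pi$ and $\hat f_\pi$ do not depend on $f$. Fix the seed and put $A_\pi(y)=\sum_kP(k|y)\alpha_\pi(k)$. The posterior of the key given $(y,\pi)$ is $P(k|y)\alpha_\pi(k)/A_\pi(y)$, which also does not depend on $f$.

Let $\mathcal B$ be the event in (4) for $V=(G,Y,\Pi)$. Given $(y,\pi)$, the conditional expectation of $\psi(f(X)-\hat f)\mathbf 1_{\mathcal B^c}$ has the form
$$Z_{y,\pi}(f)=\sum_xw_{y,\pi}(x)\,\psi(f(x)),$$
where $w_{y,\pi}$ does not depend on $f$ and $|w_{y,\pi}|$ is $\ell$-spread.

Expand $\mathbb E_F|Z_{y,\pi}(F)|^s$. A $d$-separable tuple contributes zero, because $f\mapsto\sum_i\sigma_if(x_i)$ is then a nonzero functional. By Lemma 2, the moment is at most $4\ell q^{3s-\Lambda_d}$.

Given $y$ and $f$, the transcript $\pi$ has probability $A_\pi(y)\beta_\pi(y)\le A_\pi(y)$. Moreover, $\sum_\pi A_\pi(y)=q^D$ by (1). Hence (6) and Jensen's inequality give
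$$(\delta/2)^s\le q^D\cdot4\ell\,q^{3s-\Lambda_d}.$$
Choose $c$ and $t$ as in (8) with $e=d$, and let $\zeta\to0$. ∎

## Appendix A: Proof of Lemma 1

Let $P(x,v)$ be the joint law under uniform input. Put $Q=q^r$ and $\theta=\frac32q^{-\Delta}\le\frac34$. The assumption $m_*\le n$ means that $Qq^{\Delta-n}\le\epsilon$. We use the standard inequality $\mathbb D(p\|p')\ge\sum(\sqrt p-\sqrt{p'})^2$ for the KL divergence in nats.

Let $\xi_x$, $x\in\mathbb F_q^n$, be independent Bernoulli$(\theta)$ variables. For $z\in\mathbb F_q^r$, define
$$M_{z,v}=\frac1\theta\sum_{x:\,x_{\mathcal R}=z}\xi_xP(x,v).$$
Let $M_z$, $M_v$ and $M$ be its sums over $v$, over $z$, and over both. We bound the mean of
$$\Psi=\sum_{z,v}\Big(\sqrt{M_{z,v}}-\sqrt{M_v/Q}\Big)^2$$
from both sides. Note that $\mathbb EM_z=1/Q$, $\mathbb EM=1$, and
$$\operatorname{Var}M=\sum_z\operatorname{Var}M_z\le\frac1{\theta q^n}\le\frac{2\epsilon}{3Q}.$$

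*Upper bound.* Suppose that $M\ge2/3$. The set $\{x:\xi_x=1\}$ then has $\theta q^nM\ge q^{n-\Delta}$ elements, so the hypothesis applies to the uniform distribution on it. Under that distribution, $(X_{\mathcal R},V)$ has law $M_{z,v}/M$. Therefore
$$\sum_{z,v}\Big(\sqrt{M_{z,v}}-\sqrt{M_zM_v/M}\Big)^2\le M\epsilon .$$
In addition,
$$\sum_{z,v}\Big(\sqrt{M_zM_v/M}-\sqrt{M_v/Q}\Big)^2=\sum_z\Big(\sqrt{M_z}-\sqrt{M/Q}\Big)^2\le\frac QM\sum_z\Big(M_z-\frac MQ\Big)^2\le\frac{3Q}2\sum_z\Big(M_z-\frac1Q\Big)^2 .$$
The last expression has mean at most $\epsilon$. Combining the two displays gives $\mathbb E[\Psi\,\mathbf 1\{M\ge2/3\}]\le4\epsilon$.

By Chebyshev's inequality, $\Pr[M<2/3]\le9\operatorname{Var}M\le3\epsilon$. On that event $\Psi\le2M\le4/3$. Altogether, $\mathbb E\Psi\le8\epsilon$.

*Lower bound.* For fixed $v$, the variables $M_{z,v}$ are independent. Hence
$$\mathbb E\Psi\ge\sum_v\frac1{2Q}\sum_{z\ne z'}\mathbb E\Big(\sqrt{M_{z,v}}-\sqrt{M_{z',v}}\Big)^2\ge\frac12\sum_{z,v}\operatorname{Var}\sqrt{M_{z,v}} .$$

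Fix $(z,v)$ with $\mu=\mathbb EM_{z,v}=P(z,v)>0$. For $x$ with $x_{\mathcal R}=z$, let $b_x=P(x,v)/\theta$ and $\rho(x,v)=P(x,v)/\mu$. The function $w\mapsto\sqrt{w+b_x}-\sqrt w$ is convex and decreasing. By Jensen's inequality, changing $\xi_x$ from $0$ to $1$ raises the conditional mean of $\sqrt{M_{z,v}}$ by at least
$$\sqrt{\mu+b_x}-\sqrt\mu\ge\frac{b_x}{2\sqrt{\mu+b_x}} .$$
Bessel's inequality for the orthogonal variables $\xi_x-\theta$ now gives
$$\operatorname{Var}\sqrt{M_{z,v}}\ge\sum_{x:\,x_{\mathcal R}=z}\frac{\theta(1-\theta)\,b_x^2}{4(\mu+b_x)}\ge\frac1{16}\sum_{x:\,x_{\mathcal R}=z}P(x,v)\,\frac{\rho(x,v)}{\theta+\rho(x,v)} .$$

*Conclusion.* Write $\rho=\rho(X,V)$. The two bounds imply $\mathbb E[\rho/(\theta+\rho)]\le256\epsilon$. By Markov's inequality,
$$\Pr[\rho>q^{r-\ell}/4]\le256\epsilon\,(1+4\theta q^{\ell-r})=256\epsilon+1536\,q^{\ell-m_*}.$$
The hypothesis also applies to the uniform source, so $\sum_{z,v}(\sqrt{P(z,v)}-\sqrt{P(v)/Q})^2\le\epsilon$. Each term with $P(z|v)>4/Q$ exceeds $P(z,v)/4$. Thus $\Pr[P(X_{\mathcal R}|V)>4/Q]\le4\epsilon$. Since $P(X|V)=\rho\cdot P(X_{\mathcal R}|V)$, a union bound proves the lemma. ∎

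## Appendix B: Proof of Lemma 2

*Step 1: uniform points.* Let $z_1,\dots,z_{2t}$ be independent and uniform in $\mathbb F_q^\ell$, and let $\gamma_1,\dots,\gamma_{2t}$ be nonzero scalars. Prescribe a value $b(h)$ for each polynomial $h$ of degree at most $e$ in $\ell$ variables. We claim that

$$\Pr\Big[\sum_i\gamma_ih(z_i)=b(h)\text{ for all such }h\Big]\le2\ell\,4^tq^{-\Lambda_e}. \tag{9}$$

For $0\le j\le\ell-c-1$, put $t_j=\min\{t,\lambda(e-1,j)\}$. Let $E_j$ be the matrix whose $i$-th column lists the values at $z_i$ of the monomials of degree at most $e-1$ in the first $j+c$ variables.

Reveal the columns of $E_j$ one at a time. While their span has dimension less than $t_j$, Fact 1 shows that fewer than $q^j$ points of $\mathbb F_q^{j+c}$ produce a column in that span. The next column then fails to increase the rank with probability at most $q^{-c}$. A final rank below $t_j$ requires more than $t$ such failures. Hence
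$$\Pr[\operatorname{rank}E_j<t_j]\le4^tq^{-ct}.$$

Now reveal the points one coordinate at a time instead. Take $h$ to be variable number $j+c+1$ times a monomial that indexes a row of $E_j$. The corresponding equations in (9) form a linear system in the $(j+c+1)$-th coordinates of the points. Its matrix $E_j\operatorname{diag}(\gamma)$ is determined by the earlier coordinates. If $\operatorname{rank}E_j\ge t_j$, the system holds with conditional probability at most $q^{-t_j}$.

The probability in (9) is therefore at most $q^{-\sum_jt_j}+\ell\,4^tq^{-ct}$, which proves the claim.

*Step 2: spread measures.* Call $\gamma\in\mathbb F_q^s$ a *relation* of $(x_1,\dots,x_s)$ if $\sum_i\gamma_ih(x_i)=0$ for all $h\in\mathcal P_e$. If the tuple is $e$-degenerate, the space of vectors $(h(x_i))_{i\le s}$ contains no unit vector. By duality, no coordinate vanishes on all relations. A random relation then has $s(1-1/q)\ge4t$ nonzero entries on average, so some relation has at least $4t$.

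Let $\phi:\mathbb F_q^n\to\mathbb F_q^\ell$ be a uniformly random linear map. Call a point $x$ *light* if $\nu(\phi^{-1}(\phi(x)))\le8q^{-\ell}$. The mean mass of this fiber is at most $\nu(x)+q^{-\ell}\le2q^{-\ell}$, so each $x$ is light with probability at least $3/4$.

Fix a degenerate tuple and $4t$ indices in the support of one of its relations. By Markov's inequality, with probability at least $1/2$, at least $2t$ of the corresponding points are light. It follows that
$$\nu^{\otimes s}(\text{degenerate})\le2\,\mathbb E_\phi\sum_{\gamma,\,\mathcal J}\nu^{\otimes s}\big(\gamma\text{ is a relation, and }x_i\text{ is light for all }i\in\mathcal J\big),$$
where $\gamma$ ranges over $\mathbb F_q^s$ and $\mathcal J$ over the $2t$-subsets of its support.

Fix $\phi$, $\gamma$, $\mathcal J$, and the points $x_i$ with $i\notin\mathcal J$. If $\deg h\le e$, then $h\circ\phi\in\mathcal P_e$. The relation therefore forces the points $z_i=\phi(x_i)$, $i\in\mathcal J$, to satisfy a system of the form in (9). The image under $\phi$ of $\nu$ restricted to light points is at most $8$ times the uniform measure on $\mathbb F_q^\ell$. Each summand is thus at most $8^{2t}\cdot2\ell\,4^tq^{-\Lambda_e}$.

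There are at most $q^s2^s$ summands, and $s=8t$. The total is at most
$$4\ell\,q^{8t}\,2^{16t}\,q^{-\Lambda_e}\le4\ell\,q^{3s-\Lambda_e}. \qquad ∎$$
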